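# The Unavoidable Effect of Bandwidth Selection on the Distribution of the Kernel Density Estimator: Sharp Bounds over All Global Selectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order studies of the kernel density estimator with a data-driven bandwidth treat one selector at a time. This study determines how small the effect of selection on the distribution of the estimator can be over *all* global selectors. For a kernel of order $L$, every consistent selector has an effect of order at least $n^{-(L+1)/(2L+1)}$ in integrated Wasserstein distance. We find the exact local minimax constant and show that the plug-in method attains it. For densities with $s<2L$ derivatives, a more accurate selector must distort the distribution more. We find the sharp trade-off and selectors that attain it. In particular, when $L=2$ and $2<s<39/14$, no selector with the benchmark accuracy is second-order equivalent to the optimal bandwidth. Finally, all selectors that are uniformly asymptotically optimal over a Sobolev ball of order $L$ change the second moment of the estimator, on average, by the same explicit multiple of the bandwidth. For kernels close to the Gaussian, this forces two-sided undercoverage of order at least $n^{-1/5}/\log n$, against $n^{-4/5}$ for a deterministic bandwidth.

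## 1. Introduction

Nonparametric methods avoid a finite-dimensional model at the price of a smoothing parameter. For the *kernel density estimator* (KDE), this parameter is the bandwidth. The higher-order theory of KDE, including the Edgeworth expansions of Hall (1991) and Calonico et al. (2018), mostly takes it to be deterministic. In applications it is computed from the same sample as the estimator.

Two literatures deal with this fact. The first asks how accurately the optimal bandwidth can be estimated. It has lower bounds valid for every selector, both for the rate (Hall and Marron, 1991) and for the constant (Fan and Marron, 1992).

The second asks what selection does to the distribution of the estimator, and its results concern particular selectors. Hall and Kang (2001) showed that a global plug-in bandwidth has no effect up to order $n^{-2/5}$ when $L=2$. Imai and Nishiyama (2022) expanded further and found an effect of order $n^{-(L+1)/(2L+1)}$ that remains however high the order of the pilot kernel. They describe it as inevitable for the plug-in method. This leaves two questions. Could another selector avoid the effect? Is a bandwidth that is better for estimation also better for inference? In general, the answer to both is no.

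We make four contributions.

1. We give finite-sample identities for the first two moments of KDE under an arbitrary selector (Theorem 3.1).
2. We show that no consistent selector avoids the order $n^{-(L+1)/(2L+1)}$, and we find the best constant (Theorem 3.2).
3. We determine the smallest effect compatible with a prescribed accuracy, at every smoothness $s\ge L$ (Theorem 3.4).
4. We show that, under minimal smoothness, all uniformly optimal selectors share the averaged second-moment error of cross-validation (Theorem 3.5).

The closest antecedent of our lower-bound method is the work of Woodroofe (1986) on optional stopping. There, too, coverage is averaged over a prior and the effect of a data-dependent rule is found by integration by parts. Related covariance identities underlie the study of tuning by Stein's risk estimate in Tibshirani and Rosset (2019). Dæhlen et al. (2026) obtain first-order effects of particular tuning rules in finite-dimensional problems. Armstrong and Kolesár (2018) protect inference against the worst choice of bandwidth, whereas we study the best. Random high-frequency perturbations are a standard tool for quadratic functionals (Bickel and Ritov, 1988), and randomised selection is familiar from Tian and Taylor (2018).

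Section 2 introduces the estimator, the selectors and the measures of their effect. Section 3 states the results and Section 4 concludes. Proofs and lemmas are in Appendices A and B.

## 2. Review of the Estimator's Properties

### 2.1 Estimator and Its Optimal Bandwidth

Let $X_1,\dots,X_n$ be independent with density $f$ on the circle $\mathbb R/\mathbb Z$. The density may vanish, so compactly supported densities on the line are included. With $K_h=h^{-1}K(\cdot/h)$, define
$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad Z_h(x)=\sqrt{nh}\,\{\hat f_h(x)-K_h*f(x)\}.$$

**Assumption 1.** $K$ is even, infinitely differentiable, supported in $[-1,1]$ and of order $L\ge2$. That is, $\int K=1$, $\int u^lK=0$ for $0<l<L$, and $C_L=\int u^LK/L!\ne0$.

Put $\kappa(u)=\int K(v)\cos(2\pi uv)\,dv$, $R(g)=\int g^2$ and $I(f)=R(f^{(L)})$. Let $e_0=1$, $e_k=\sqrt2\cos(2\pi kx)$ and $e_{-k}=\sqrt2\sin(2\pi kx)$ for $k\ge1$. Write $c_k(g)=\int ge_k$ and $\|g\|_{(s)}^2=\sum_k(1+|k|)^{2s}c_k(g)^2$. Two rates recur:
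$$r=n^{-1/(2L+1)},\qquad \delta=(r/n)^{1/2}=n^{-(L+1)/(2L+1)}.$$

Bandwidths are written $h=re^t$, with $t$ in a fixed interval $\mathcal T=[-A,A]$. Let $h_0(f)=re^{t_0(f)}$ minimise the mean integrated squared error (MISE) over this range. Its usual approximation is $re^{t_*(f)}$, where
$$e^{(2L+1)t_*(f)}=\frac{R(K)}{2LC_L^2I(f)}.$$

**Assumption 2.** $\mathcal F$ is the set of densities with $\|f-f_0\|_{(s)}\le\rho$. Here $s\ge L$, $f_0$ is a non-constant, infinitely differentiable density with $|t_*(f_0)|<A$, and $\rho>0$ is sufficiently small.

Both assumptions are maintained throughout. The smallness of $\rho$ ensures that MISE has a well-separated minimum (Lemma 1).

### 2.2 Bandwidth Selectors

A *selector* is any $\hat h=re^{\hat t}$ in which $\hat t\in\mathcal T$ is a measurable, possibly randomised, function of the sample. It is global, meaning that it does not depend on $x$. It is *consistent* if $\hat h/h_0(f)\to1$ in probability for every $f\in\mathcal F$. Its *accuracy* is
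$$\operatorname{Acc}(\hat h)=\sup_{f\in\mathcal F}\mathbb E_f\,|\log\{\hat h/h_0(f)\}|.$$

The upper bounds use three selectors. Let $H$ be an even, infinitely differentiable kernel of order $L_p$ supported in $[-2,2]$. Let $b$ be a pilot bandwidth and $n_2=n(n-1)$.

- The *plug-in method* minimises $R(K)/(nh)+C_L^2h^{2L}n_2^{-1}\sum_{i\ne j}(H_b)^{(2L)}(X_i-X_j)$.
- *Smoothed cross-validation* (Hall et al., 1992) minimises
$$\frac{R(K)}{nh}+\frac1{n_2}\sum_{i\ne j}\big[\{(1-n^{-1})K_h*K_h-2K_h\}*H_b\big](X_i-X_j).$$
- Least-squares *cross-validation* minimises the same criterion without $H_b$.

We call $H$ *hollow* if it vanishes on $[-1,1]$. Hollow kernels of arbitrarily high order are obtained by multiplying an even bump on $1\le|u|\le2$ by an even polynomial. Feluch and Koronacki (1992) deleted close pairs from cross-validation for a different purpose.

### 2.3 Review of Previous Studies and the Effect of Selection

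Hall and Kang (2001) and Imai and Nishiyama (2022) centre KDE at a smoothed density in order to separate selection from bias. We centre at the density smoothed with the bandwidth actually used. Corollary 3.3 treats their centring and centring at $f$.

Let $\hat h'$ be the same selector computed from an independent sample. The law of $Z_{\hat h'}(x)$ is what one obtains by treating the bandwidth as fixed in advance. The effect of selection is therefore
$$\Delta(x,z)=\mathbb P_f\{Z_{\hat h}(x)\le z\}-\mathbb P_f\{Z_{\hat h'}(x)\le z\}.$$
We measure it by
$$D_j(f)=\iint(1+|z|)^j|\Delta(x,z)|\,dz\,dx\quad(j=0,1),\qquad D_{\sup}(f)=\int\sup_z|\Delta(x,z)|\,dx.$$
Thus $D_0$ and $D_{\sup}$ are the integrated Wasserstein and Kolmogorov distances. With $V(f)=\int\mathbb E_f\{Z_{\hat h}(x)^2-Z_{\hat h'}(x)^2\}\,dx$, we have
$$\int|\mathbb E_fZ_{\hat h}(x)|\,dx\le D_0\le D_1,\qquad |V|\le2D_1.\tag{2.1}$$

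**Remark 1.** All lower bounds below remain valid with the optimal-bandwidth statistic $Z_{h_0}$ in place of $Z_{\hat h'}$. Both have mean zero, and their second moments differ by $o(r)$ when $\operatorname{Acc}(\hat h)\to0$ (Section A.7).

## 3. Main Results

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for large $n$, with $C$ free of $n$, $x$ and $f\in\mathcal F$.

### 3.1 Exact Identities

Let $\partial_k$ and $\partial_k^2$ denote derivatives at $\theta=0$ along the densities proportional to $f\exp(\theta e_k)$.

**Theorem 3.1.** For every density, every selector and every $k\ne0$,
$$\int e_k(x)\,\mathbb EZ_{\hat h}(x)\,dx=n^{-1/2}\,\partial_k\mathbb E\{\hat h^{1/2}\kappa(\hat hk)\}.\tag{3.1}$$
Moreover,
$$V(f)=n^{-1}\sum_{k\ne0}\partial_k^2\,\mathbb E\{\hat h\,\kappa(\hat hk)^2\}.\tag{3.2}$$

The right-hand sides describe how the selected bandwidth responds to the density. A selector that tracks $h_0(f)$ has no freedom over this response, once it is averaged over $f$.

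### 3.2 The Smallest Possible Effect

Define
$$\psi_f=-\frac2{2L+1}\Big\{\frac{f^{(2L)}}{I(f)}-1\Big\},\qquad B(f)=\frac12e^{t_*(f)/2}\int|\psi_f|\,f.$$
The function $\psi_f$ is the influence function of $t_*(f)$. For $L=2$, its variance is the information bound of Fan and Marron (1992).

**Theorem 3.2 (Best Possible Constant).**

(a) Every consistent selector satisfies
$$\liminf_{n\to\infty}\ \delta^{-1}\sup_{f\in\mathcal F}D_0(f)\ge B(f_0)>0.$$

(b) Let $s>2L+1/2$, $b\to0$ and $nb^{4L+1}\to\infty$. The plug-in method and smoothed cross-validation are consistent and satisfy
$$\sup_{f\in\mathcal F}|\delta^{-1}D_0(f)-B(f)|\to0.$$

For such $s$, the functional $B$ is continuous. Letting $\rho\to0$ therefore shows that $B(f_0)$ is the exact local asymptotic minimax constant.

**Remark 2.** Part (a) assumes no rate of convergence and no smoothness of the selector as a function of the data. Its proof shows that every consistent selector shifts $Z(x)$, in an averaged sense, by $\frac12(h_0/n)^{1/2}\psi_f(x)f(x)$. To leading order, this is the shift described by the term $p_4$ of Imai and Nishiyama (2022).

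**Corollary 3.3 (Other Centrings).** Suppose $f_0$ has compact support in $(0,1)$. Let $\tilde Z_h=\sqrt{nh}(\hat f_h-g)$, where $g=K_{h_0}*f$ or $g=f$. Every consistent selector satisfies
$$\sup_{f\in\mathcal F}\iint\big|\mathbb P_f\{\tilde Z_{\hat h}(x)\le z\}-\mathbb P_f\{\tilde Z_{h_0}(x)\le z\}\big|\,dz\,dx\gtrsim\delta.$$

### 3.3 The Trade-Off between Accuracy and Effect

Put
$$\epsilon_*=\max\big[n^{-1/2},\ \min\{r^{1/2},\,n^{-4(s-L)/(4s+1)}\}\big],$$
$$\gamma_K=\frac1{R(K)}\int\{1-\kappa(u)\}\,u\kappa'(u)\,\{u\kappa(u)^2\}'\,du.$$
The rates in $\epsilon_*$ are the benchmarks of the selection literature (Bickel and Ritov, 1988; Hall and Marron, 1991). We do not use their optimality.

For the Gaussian kernel, direct integration gives $\gamma_K=\sqrt2\,(3^{-3/2}-1/16)>0$. The constant is invariant under rescaling of $K$ and continuous in the Schwartz topology. It is therefore positive for all sufficiently wide smooth truncations of the Gaussian kernel.

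**Theorem 3.4 (Sharp Trade-Off).** Let $\epsilon=\epsilon_n\to0$ with $\epsilon\ge\epsilon_*$. Define
$$d_n=\begin{cases}\delta\,\epsilon^{-(2L-s)_+/\{2(s-L)\}}&\text{(i) if }\epsilon\gtrsim r^{2(s-L)},\\[2pt] r&\text{(ii) if }\epsilon=o(r^{2(s-L)})\text{ and }\gamma_K\ne0.\end{cases}$$

(a) Every selector with $\operatorname{Acc}(\hat h)=O(\epsilon)$ satisfies $\sup_{\mathcal F}D_1\gtrsim d_n$ and $\sup_{\mathcal F}D_{\sup}\gtrsim d_n/\log n$.

(b) Some selector has $\operatorname{Acc}(\hat h)=O(\epsilon)$ and $\sup_{\mathcal F}D_1\lesssim d_n$. If the densities in $\mathcal F$ are bounded away from zero, it also has $\sup_{\mathcal F}D_{\sup}\le d_nn^{o(1)}$.

**Remark 3.** Case (i) requires $s>L$. It is attained by smoothed cross-validation with a hollow pilot kernel, after adding independent $N(0,\epsilon^2)$ noise to $\hat t$. The hollow kernel removes all interactions among the observations that enter $\hat f_h(x)$. Case (ii) requires $s<L+1/4$, and there cross-validation attains the bound on $D_1$.

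### 3.4 Two-Sided Coverage and Studentisation

A shift has no first-order effect on symmetric intervals. The effect in case (ii) does, because it changes the second moment.

**Theorem 3.5 (Common Second-Moment Error).** Let $L\le s<L+1/4$ and $\epsilon=o(r^{2(s-L)})$. There are probability measures $\Pi_n$ on $\mathcal F$, with supports shrinking to $f_0$, such that every selector with $\operatorname{Acc}(\hat h)=O(\epsilon)$ satisfies
$$\int V(f)\,d\Pi_n(f)=\Big\{\frac{4\gamma_KR(f_0)}{2L+1}+o(1)\Big\}\,h_0(f_0).$$

For $s=L$, the hypothesis is only that $\hat h/h_0\to1$ in probability uniformly over $\mathcal F$.

Let $\hat v_h(x)$ be $h$ times the sample variance of the $K_h(x-X_i)$. The usual Studentised statistic is $T(x)=Z_{\hat h}(x)/\hat v_{\hat h}(x)^{1/2}$.

**Corollary 3.6 (Undercoverage).** Suppose also that $\gamma_K>0$ and that the densities in $\mathcal F$ are bounded away from zero. Every selector in Theorem 3.5 satisfies
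$$\sup_{f\in\mathcal F}\ \sup_{x,\ z>0}\big[\mathbb P_f\{|T(x)|>z\}-2\Phi(-z)\big]\gtrsim\frac r{\log n}.$$

With a deterministic bandwidth, the expansion of Hall (1991) gives a two-sided error of $O\{(nh_0)^{-1}\}=O(r^{2L})$.

### 3.5 Special Case

For $L=2$, $\gamma_K\ne0$ and $\epsilon=\epsilon_*$, Theorem 3.4 reads as follows.

| Smoothness | Accuracy | Smallest effect $d_n$ |
|---|---|---|
| $2\le s<9/4$ | $n^{-1/10}$ | $n^{-1/5}$ |
| $9/4\le s<4$ | $n^{-4(s-2)/(4s+1)}$ | $n^{-3/5+2(4-s)/(4s+1)}$ |
| $4\le s<17/4$ | $n^{-4(s-2)/(4s+1)}$ | $n^{-3/5}$ |
| $s\ge17/4$ | $n^{-1/2}$ | $n^{-3/5}$ |

The effect exceeds $n^{-2/5}$ by a power of $n$ exactly when $s<39/14$. In that range, by Remark 1, no selector with accuracy $O(\epsilon_*)$ is uniformly second-order equivalent to $h_0$. For $s>2$ this conclusion needs no condition on $\gamma_K$: when $s<9/4$, apply case (i) with $\epsilon=r^{2(s-2)}$.

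Giving up accuracy reduces the effect. For example, at $s=3$ the smallest effect is $n^{-3/5}\epsilon^{-1/2}$.

## 4. Discussion and Conclusions

The shift found in the Edgeworth expansion of the plug-in method is forced by consistency alone. For smooth densities, the plug-in method already has the smallest possible Wasserstein effect. For rougher densities, accuracy and distributional fidelity conflict, and Theorem 3.4 gives the rate of exchange. Under minimal smoothness, no uniformly optimal rule improves on the order of the effect of cross-validation.

The lower bounds concern a single bandwidth used at all points with the whole sample. They do not exclude corrected critical values, sample splitting, or a different bandwidth at each point. They are minimax statements, and the level $z$ in Corollary 3.6 may depend on $n$.

Two matters remain open. In Kolmogorov distance we have determined the exponent, but not the logarithmic factors. We also do not know whether $\gamma_K$ can vanish.

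## Appendix A. Proofs of Results

### A.1 Notation and a Coupling

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants may depend on $p$. Put $\omega=(nr)^{1/2}=r^{-L}$, so that $\delta=\omega/n$. For fixed $x$, put $Z(t)=Z_{re^t}(x)$ and $M_x=\max_{i\le2}\sup_t|\partial_t^iZ(t)|$.

Let $\mathcal H\subset C^2(\mathcal T)$ be the Hilbert space of functions with three square-integrable derivatives, with norm $|\cdot|$. Differentiating the exact MISE gives
$$S_f(t):=r^{-2L}\partial_t\operatorname{MISE}(re^t)=-R(K)e^{-t}+Q(f,f)(t),$$
where
$$Q(f,g)=\sum_km_kc_k(f)c_k(g),\qquad m_k(t)=r^{-2L}\partial_t\big[\{1-\kappa(re^tk)\}^2-n^{-1}\kappa(re^tk)^2\big].$$
Replacing $m_k$ by $m_k^*=2LC_L^2e^{2Lt}(2\pi k)^{2L}$ defines $S_f^*$. It vanishes at $t_*(f)$, with slope $(2L+1)R(K)e^{-t_*(f)}$. Lemma 1 provides a smooth map $\Lambda$ with $t_0(f)=\Lambda(S_f)$.

**The three selectors.** The scaled derivative of each criterion in Section 2.2 is
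$$\hat S=-R(K)e^{-t}+n_2^{-1}\sum_{i\ne j}q(X_i-X_j),\qquad q(y)=\sum_kq_k\cos(2\pi ky)\in\mathcal H.$$
Let $\tilde H$ be the Fourier transform of $H$. Then $q_k$ equals $m_k^*\tilde H(bk)$, $m_k\tilde H(bk)$ and $m_k$, respectively. We always take $b\to0$ and $b\ge4e^Ar$, and for cross-validation we set $b=4e^Ar$. Define
$$\beta=b^{-(2L-s)_+},\qquad\sigma=n^{-1}b^{-2L-1/2},\qquad\Psi=q*f,\qquad\bar\Psi(y)=b^{-1}\int_{y-b}^{y+b}(|\Psi|+b|\Psi'|).$$
By Lemma 4, each selector equals $\Lambda(\hat S)$ outside an event of probability $O(n^{-10})$. Since $|Z|\le Cn$, we may identify the two at a cost of $O(n^{-8})$ in every distance.

**The coupling.** Fix $x$. Let $W=[x-e^Ar,x+e^Ar]$ and $p_W=\int_Wf$. Let $\mathcal X,\mathcal X'$ be the points falling in $W$ in two independent samples, and let $N,N'$ be their numbers. Independently, draw $U_1,U_2,\dots$ from $f$ conditioned on $W^c$. Complete $\mathcal X$ and $\mathcal X'$ to $n$ points each, using initial segments of this one sequence.

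The resulting counting measures $P,P'$ are each distributed as that of a sample. The process $Z(\cdot)$ computed from $P$ depends only on $\mathcal X$, and $P'$ is independent of $\mathcal X$. So $\hat h$ and $\hat h'$ may be computed from the corresponding curves $\hat S$ and $\hat S'$.

The two samples share $U_1,\dots,U_{\bar n}$, where $\bar n=n-\max(N,N')$. Let $\mathcal G$ be generated by $\mathcal X$, $\mathcal X'$ and the $|N-N'|$ surplus points that follow $U_{\bar n}$. Put
$$\mu=P-P',\qquad\Gamma_0=\mathbb E(\hat S-\hat S'\mid\mathcal G),\qquad\Gamma_1=\hat S-\hat S'-\Gamma_0.$$

### A.2 Proof of Theorem 3.1

Let $Y_k=\sum_i\{e_k(X_i)-\mathbb Ee_k(X_i)\}$. Differentiating the exponential-family likelihood gives, for every bounded statistic $g$,
$$\partial_k\mathbb Eg=\mathbb E(gY_k),\qquad\partial_k^2\mathbb Eg=\mathbb E(gY_k^2)-\mathbb Eg\,\mathbb EY_k^2.$$
Since $c_k(Z_h)=(h/n)^{1/2}\kappa(hk)Y_k$, the first formula gives (3.1). The second, with Parseval's identity and the independence of $\hat h'$, gives (3.2). The sums converge absolutely because $\kappa$ decreases rapidly. ∎

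### A.3 Proof of Theorem 3.2

**Part (a).** Let $w$ be a trigonometric polynomial with $|w|\le1$. Let $f_\theta\propto f_0\exp(\sum\theta_ke_k)$, where $k$ runs over the non-zero frequencies of $w$. Take a smooth probability density $\varpi(\theta)$, supported so near zero that $f_\theta\in\mathcal F$. Using $\int Z_h=0$, (3.1) and integration by parts,
$$\delta^{-1}\iint w\,\mathbb E_\theta Z_{\hat h}\,dx\,\varpi\,d\theta=-\sum_kc_k(w)\int\partial_k\varpi\ \mathbb E_\theta\{e^{\hat t/2}\kappa(\hat hk)\}\,d\theta.$$
By consistency, the last expectation tends boundedly to $e^{t_*(f_\theta)/2}$. Also $\partial_kt_*(f_\theta)=\int e_k\psi_{f_\theta}f_\theta$ and $\int\psi_ff=0$. Integrating by parts again, the display converges to
$$\frac12\int e^{t_*(f_\theta)/2}\Big(\int w\,\psi_{f_\theta}f_\theta\,dx\Big)\varpi\,d\theta.$$
By (2.1), this is a lower bound for $\liminf\delta^{-1}\sup D_0$. Let $\varpi$ concentrate at zero. Then let $w$ run through the Fejér means of $\operatorname{sign}\psi_{f_0}$. The bound tends to $B(f_0)$.

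If $B(f_0)=0$, the continuous function $f_0^{(2L)}$ takes only the values $I(f_0)>0$ and $0$, and it takes the former. It is then identically $I(f_0)$, which contradicts $\int f_0^{(2L)}=0$.

**Part (b).** Consistency follows from Lemma 4. By compactness, it suffices to treat a sequence $f_n\in\mathcal F$ converging to some $f$ in $\|\cdot\|_{(s')}$, where $2L+1/2<s'<s$. Then $\bar\Psi$ is bounded and $\Psi\to\Psi_\infty=2LC_L^2e^{2Lt}f^{(2L)}$ uniformly.

*Linearisation.* Since $nb^{4L+1}\to\infty$, we have $r^{1/2}\sigma=o(\delta)$ and $\delta b^{-2L-1}\to0$. Lemma 5 gives $\|\hat S-\hat S'\|_2\lesssim\delta$ and
$$\hat S-\hat S'=\frac2n\int\Psi\,d\mu+o_{L^2}(\delta)=\frac{2(N-N')}n\Big\{\Psi_\infty(x)-\int\Psi_\infty f\Big\}+o_{L^2}(\delta).$$
For the second equality, $\int_W\{\Psi-\Psi(x)\}\,d\mu$ is centred with variance $o(\omega^2)$. The sum over the surplus points has conditional variance $O(|N-N'|)$.

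Both $\hat S$ and $\hat S'$ tend to $S_f^*$ in probability. Put $Y=(N-np_W)/\omega$ and define $Y'$ likewise. Lemma 1 gives
$$\hat t-\hat t'=\delta\psi_f(x)(Y-Y')+o_{L^{3/2}}(\delta).$$
By Lemma 3(i), with $\dot Z=\partial_tZ$,
$$Z(\hat t)=Z(\hat t')+\delta\mathcal R+o_{L^1}(\delta),\qquad\mathcal R=\psi_f(x)\dot Z(\hat t')(Y-Y').$$

The same bounds give $\int|\Delta(x,z)|\,dz\lesssim\delta$ uniformly in $x$. By dominated convergence and Kantorovich duality, it remains to show that
$$\sup_g\ \delta^{-1}\mathbb E\big[g\{Z(\hat t')+\delta\mathcal R\}-g\{Z(\hat t')\}\big]\to|\chi|,\qquad\chi=\tfrac12e^{t_*/2}\psi_f(x)f(x),\tag{A.1}$$
where $g$ ranges over 1-Lipschitz functions. If $f(x)=0$, then $\|\mathcal R\|_1\to0$ and (A.1) follows. Suppose $f(x)>0$.

*Smoothing.* Fix $\eta\in(0,1)$. Split the sample generating $\mathcal X$ into its first $\lfloor\eta n\rfloor$ observations and the rest, so that $Z(\hat t')=Z^{(1)}+Z^{(2)}$. Let $\mathcal R^{(2)}$ use only the second block in $\dot Z$ and $Y$. Then $\|\mathcal R-\mathcal R^{(2)}\|_1\le C\eta^{1/2}$.

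Given $\hat t'$, the variable $Z^{(1)}$ is independent of $(Z^{(2)},\mathcal R^{(2)})$. By Lemma 3(ii), it converges in total variation to $N\{0,\eta R(K)f(x)\}$. Let $g_\eta$ be the convolution of $g$ with this law. Then $|g_\eta'|\le1$ and $|g_\eta''|\le C\eta^{-1/2}$. The expression under the supremum in (A.1) is therefore
$$\mathbb E\{g_\eta'(Z^{(2)})\mathcal R^{(2)}\}+O(\eta^{1/2})+o(1),$$
uniformly in $g$.

*The limit.* The vector $(Z^{(2)},\dot Z^{(2)},Y^{(2)}-Y')$ has bounded moments and a centred Gaussian limit $(\xi_1,\xi_2,\xi_3)$. The sum $\dot Z$ is built from the kernel $-(K/2+uK')$. This kernel is orthogonal to $K$ and has integral $1/2$. Hence
$$\operatorname{Cov}(\xi_1,\xi_2)=0,\qquad\operatorname{Cov}(\xi_2,\xi_3)=\tfrac12(1-\eta)e^{t_*/2}f(x).$$
Gaussian integration by parts shows that the last expectation tends to $(1-\eta)\chi\,\mathbb Eg_\eta'(\xi_1)$. The convergence is uniform in $g$ by equicontinuity. The supremum over $g$ is $(1-\eta)|\chi|$, attained at $g(z)=\pm z$. Letting $\eta\to0$ proves (A.1). ∎

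### A.4 Proof of Corollary 3.3

Let $f_\theta\propto e^{\theta x}f_0(x)$, which lies in $\mathcal F$ for small $\theta$. Convolution with $K_h$ preserves the mean. For large $n$ and either centring, it follows that
$$\int_0^1x\tilde Z_h(x)\,dx=\sqrt{nh}\,(\bar X-\mathbb E_\theta X_1).$$
The expectation is zero at $h=h_0$. At $h=\hat h$ it is $\delta\,\partial_\theta\mathbb E_\theta e^{\hat t/2}$, as in Section A.2. Integrating over $[0,\bar\theta]$ bounds the required supremum below by
$$\delta\,\bar\theta^{-1}\big\{|e^{t_*(f_{\bar\theta})/2}-e^{t_*(f_0)/2}|+o(1)\big\}.$$
The function $\theta\mapsto I(f_\theta)$ is analytic. It is unbounded, because $f_\theta$ tends to a point mass as $\theta\to\infty$. So $I(f_{\bar\theta})\ne I(f_0)$ for some arbitrarily small $\bar\theta$. ∎

### A.5 Proof of Theorem 3.4

**Part (a).** By Lemma 3(i), it suffices to bound $D_1$. Case (ii) follows from (2.1) and Theorem 3.5, which is proved independently below. Case (i) with $s\ge2L$ follows from Theorem 3.2(a).

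Consider case (i) with $L<s<2L$. For small constants $a_1,a_2>0$, put
$$k=\lfloor a_1\epsilon^{-1/\{2(s-L)\}}\rfloor,\qquad\bar\theta=a_2k^{-s},\qquad\lambda=\bar\theta^2k^{2L}.$$
Then $k\to\infty$, $\lambda\to0$, $rk\le Ca_1$ and $\lambda\ge a_2^2a_1^{-2(s-L)}\epsilon$. By Lemma 2, we can fix $a_2$ so that $f_\theta\propto f_0\exp(\theta e_k)$ lies in $\mathcal F$ for $0\le\theta\le\bar\theta$. The same lemma, with $p=s$, gives
$$S_{f_{\bar\theta}}-S_{f_0}=\bar\theta^2Q(f_0e_k,f_0e_k)+o(\lambda).$$

The coefficients $c_l(f_0e_k)$ decrease faster than any power of $\big||l|-k\big|$, and $R(f_0e_k)\to R(f_0)$. Lemma 1(i) thus gives $Q(f_0e_k,f_0e_k)\ge ck^{2L}$ on $\mathcal T$. Consequently,
$$t_0(f_0)-t_0(f_{\bar\theta})\ge c\lambda.$$
The function $t\mapsto e^{t/2}\kappa(re^tk)$ has derivative between two positive constants. None of these constants depends on $a_1$, once $a_1$ is small.

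Integrate (3.1) over $[0,\bar\theta]$ and use the accuracy of $\hat h$ at the two endpoints. This yields
$$\sqrt2\,\bar\theta\,\sup_{\mathcal F}D_0\ge\delta(c\lambda-C\epsilon).$$
For small $a_1$, the right-hand side is at least $c\delta\lambda/2$. Hence $\sup D_0\gtrsim\delta k^{2L-s}\gtrsim d_n$.

**Part (b).** In case (i), use smoothed cross-validation with $H$ hollow, $L_p\ge2(s-L)$ and $b=C_0\epsilon^{1/\{2(s-L)\}}$. Take $C_0$ large enough that $b\ge4e^Ar$. We have $\epsilon\gtrsim n^{-4(s-L)/(4s+1)}$. This follows from $\epsilon\ge\epsilon_*$ if $s\ge L+1/4$, and from $\epsilon\gtrsim r^{2(s-L)}$ otherwise. Thus $n^{-1/2}\lesssim b^{s+1/4}$.

In case (ii), use cross-validation. It suffices to treat the larger class with $s=L$ and the finer accuracy $\epsilon=r^{1/2}$.

Put $\iota=0$ in case (i) and $\iota=1$ in case (ii). In both cases $\delta\beta\asymp d_n$, and
$$\sigma+n^{-1/2}\beta\lesssim\epsilon,\qquad n^{-1/2}b^{-2L}\lesssim b^{1/4}\beta,\qquad\delta b^{-2L-\iota}\lesssim\beta.\tag{A.2}$$
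Let $\hat t$ be the projection of $\Lambda(\hat S)+\epsilon\zeta$ onto $\mathcal T$, where $\zeta$ is an independent standard normal variable. Lemma 4 gives $\|\Lambda(\hat S)+\epsilon\zeta-t_0\|_p\lesssim\epsilon$ for every $p$. This proves the accuracy claim.

*The bound on $D_1$.* The integral $\int(1+|z|)|\Delta|\,dz$ is the supremum of $\mathbb E[g\{Z(\hat t)\}-g\{Z(\hat t')\}]$ over $g$ with $|g'(z)|\le1+|z|$. The map $t\mapsto g\{Z(t)\}$ is $\mathcal G$-measurable, with Lipschitz constant at most $(1+M_x)^2$. Extend it by projection, average over $\zeta$, and compose with $\Lambda$. The result is $C(1+M_x)^2$ times a function admissible in Lemma 6. Hence
$$\int(1+|z|)|\Delta(x,z)|\,dz\lesssim\mathbb E\{(1+M_x)^2\Theta_x\}\lesssim\delta\{\bar\Psi(x)+\beta\}.$$
Integration in $x$ gives $D_1\lesssim\delta\beta$.

For cross-validation the noise is not needed here. Lemma 5 already gives $\|\hat S-\hat S'\|_2\lesssim\delta\bar\Psi(x)+r$.

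*The bound on $D_{\sup}$.* Fix $\eta>0$. At a cost of $O(n^{-10})$, we may project onto $\mathcal T\cap[t_0-\epsilon n^\eta,t_0+\epsilon n^\eta]$ instead of $\mathcal T$. On this interval $1\{Z(t)\le z\}$ is constant, unless
$$E=\{|Z(t_0)-z|\le M_x\epsilon n^\eta\}$$
occurs. Lemma 3 gives $\mathbb P(E)\lesssim\epsilon n^{2\eta}$. After averaging over $\zeta$, the indicator becomes $C/\epsilon$ times an admissible function. By Hölder's inequality,
$$|\Delta(x,z)|\lesssim\epsilon^{-1}\mathbb E(\Theta_x1_E)+n^{-10}\lesssim\delta\{\bar\Psi(x)+\beta\}\,\epsilon^{-1/p}n^{2\eta}.$$
Since $\epsilon\ge n^{-1/2}$, and $p$ and $\eta$ are arbitrary, the claim follows. ∎

### A.6 Proof of Theorem 3.5

The idea is to use a Gaussian prior with a random spectrum. The heat equation turns the second derivatives in (3.2) into first derivatives in the spectrum, which can be integrated by parts. Write $t_*=t_*(f_0)$.

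**Step 1: the prior.** Choose $\lambda\to0$ with $\max(\epsilon,r^{1/2})=o(\lambda)$ and $\lambda=o(r^{2(s-L)})$. Multiply $e^t\kappa(e^tu)^2$ by a smooth cut-off in $t$, and expand in a Fourier series on an interval containing $\mathcal T$. This gives
$$e^t\kappa(e^tu)^2=\sum_{j\ge1}g_j(t)w_j(u),\qquad t\in\mathcal T.\tag{A.3}$$
Here $|g_j^{(i)}|\le Cj^i$ for $i\le2$. Each $w_j$ is even, and $|w_j(u)|+|w_j'(u)|\lesssim j^{-p}(1+|u|)^{-p}$ for every $p$.

Let $\alpha_1,\alpha_2,\dots$ be independent with density $\varpi(\alpha)=\cos^2(\pi\alpha/2)$ on $[-1,1]$. Put
$$\tau(u)=\sum_jj^4\{|w_j(u)|+\alpha_jw_j(u)\}\ge0.$$
Given $\alpha$, let the $\theta_k$, $k\ne0$, be independent $N\{0,\lambda\tau(rk)/n\}$. Put $G=\sum\theta_ke_k$ and $f_G\propto f_0e^G$. All conditional bounds below are uniform in $\alpha$.

We have $\mathbb E(\|G\|_{(s)}^2\mid\alpha)\le\eta^2$, where $\eta^2=C\lambda r^{-2(s-L)}\to0$. Each coordinate contributes $O(r\eta^2)$. By Gaussian concentration, $E=\{\|G\|_{(s)}\le2\eta\}$ fails with conditional probability at most $e^{-c/r}$. Let $\Pi_n$ be the law of $f_G$ given $E$. Since $|V|\le Cn^2$, the conditioning has a negligible effect on $\mathbb EV(f_G)$.

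**Step 2: integration by parts.** Let $F_j(\theta)=\mathbb E_{f_G}g_j(\hat t)$. For fixed $n$, its partial derivatives of each order are bounded uniformly in the indices. The Gaussian heat equation gives
$$\partial_{\alpha_j}\mathbb E(F_j\mid\alpha)=\frac{\lambda j^4}{2n}\sum_{k\ne0}w_j(rk)\,\mathbb E(\partial_k^2F_j\mid\alpha).$$
Combine this with (3.2) and (A.3), and integrate by parts in $\alpha_j$. With $\xi_j=-(\varpi'/\varpi)(\alpha_j)$, we obtain the exact formula
$$\mathbb EV(f_G)=\frac{2r}\lambda\sum_jj^{-4}\,\mathbb E\{\xi_jg_j(\hat t)\}.\tag{A.4}$$
Note that $\mathbb E\xi_j=0$, $\mathbb E\xi_j\alpha_j=1$ and $\mathbb E|\xi_j|=2$.

Replacing $\hat t$ by $t_0(f_G)$ on $E$ changes (A.4) by $O(r\epsilon/\lambda)=o(r)$. The complement of $E$ is negligible. From here on, the selector plays no part.

**Step 3: the optimal bandwidth under the prior.** Given $\alpha$,
$$\mathbb E\|G\|_{(L)}^3\lesssim\lambda^{3/2},\qquad\mathbb E\|G\|_{(0)}^2\lesssim\lambda r^{2L},\qquad\mathbb E\|G\|_{(-1)}\lesssim(\lambda/n)^{1/2}.$$
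All three are $o(\lambda)$. By Lemma 2, $S_{f_G}-S_{f_0}=Q(f_0G,f_0G)+o_{L^1}(\lambda)$ on $E$.

Put $\varphi_t(u)=\partial_t\{1-\kappa(e^tu)\}^2$. As an $\mathcal H$-valued function of $u$, it is even and Lipschitz. Since $f_0$ is smooth,
$$Q(f_0e_k,f_0e_k)=r^{-2L}\{\varphi_t(rk)R(f_0e_k)+O(r)\}.$$
Using $e_k^2+e_{-k}^2=2$ and $n^{-1}r^{-2L}=r$, a Riemann sum gives
$$\mathbb E\{Q(f_0G,f_0G)\mid\alpha\}=\lambda R(f_0)\int\varphi_t\tau\,du+o(\lambda).$$

As quadratic forms in $\theta$, $Q(f_0G,f_0G)(t)$ and its $t$-derivatives have operator norm $O(r^{-2L})$. Their conditional variances are therefore at most
$$Cr^{-4L}\sum_k\{\lambda\tau(rk)/n\}^2\lesssim r\lambda^2.$$
On $E$ we also have $|S_{f_G}-S_{f_0}|\lesssim\eta\to0$. Lemma 1 now gives, on $E$,
$$t_0(f_G)=t_0(f_0)+\lambda\ell(\tau)+o_{L^1}(\lambda),\qquad\ell(\tau)=-\frac{R(f_0)e^{t_*}}{(2L+1)R(K)}\int\varphi_{t_*}\tau\,du.$$

**Step 4: conclusion.** Since $\ell$ is linear, $\mathbb E\{\xi_j\ell(\tau)\}=j^4\ell(w_j)$. Expand $g_j$ about $t_0(f_0)$ in (A.4). The remainders are $j^2o(\lambda)$, which is summable against $j^{-4}$. Thus
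$$\mathbb EV(f_G)=2r\,\ell\Big(\sum_jg_j'(t_*)w_j\Big)+o(r).$$
By (A.3), the argument of $\ell$ is $\partial_t\{e^t\kappa(e^tu)^2\}$ at $t_*$. After the substitution $v=e^{t_*}u$, its integral against $\varphi_{t_*}$ is $-2\gamma_KR(K)$. Since $h_0(f_0)\sim re^{t_*}$, the theorem follows. ∎

### A.7 Proof of Corollary 3.6

Let $v_h=\operatorname{Var}Z_h(x)$, which is bounded above and away from zero. The densities in $\mathcal F$ are uniformly Lipschitz, so $|\partial_tv_h|\lesssim r$. The argument of Lemma 3(i), applied to $K$ and $K^2$, gives $\|\sup_t|\hat v_h-v_h|\|_p\lesssim\omega^{-1}=o(r)$. Since $\operatorname{Acc}(\hat h)\to0$,
$$\|\hat v_{\hat h}-v_{h_0}\|_2=o(r),\qquad\mathbb EZ_{\hat h'}^2=v_{h_0}+o(r),$$
uniformly in $f$ and $x$.

Outside an event of probability $O(n^{-10})$, we have $\hat v_{\hat h}\ge c$ and $|T|\le z_n=C\sqrt{\log n}$. Hence $v_{h_0}\mathbb E\min(T^2,z_n^2)=\mathbb EZ_{\hat h}^2+o(r)$. It follows that
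$$V(f)=\int v_{h_0}(x)\int_0^{z_n}2z\big[\mathbb P_f\{|T(x)|>z\}-2\Phi(-z)\big]\,dz\,dx+o(r).$$
By Theorem 3.5, $V(f)\gtrsim r$ for some $f\in\mathcal F$. The bracket is therefore at least $cr/z_n^2$ somewhere. ∎

## Appendix B. Lemmas

**Lemma 1.**

(i) For every $p$, $|m_k|\lesssim|k|^{2L}(1+r|k|)^{-p}$. For fixed $k$, $m_k\to m_k^*$. For some $c>0$, $m_k(t)\ge c|k|^{2L}$ whenever $|k|\le c/r$.

(ii) There are a ball $\mathcal B\subset\mathcal H$ centred at $S_{f_0}^*$ and a $C^2$ map $\Lambda:\mathcal H\to\mathcal T$, with bounded first and second derivatives, having the following property. Each $S\in\mathcal B$ has slope between two positive constants and vanishes at $t=\Lambda(S)$, and
$$\Lambda'(S)u=-u(t)/\partial_tS(t).$$
For small $\rho$ and large $n$, all $S_f$ with $f\in\mathcal F$ lie in the concentric ball of half the radius.

*Proof.* We have $1-\kappa(u)=\pm C_L(2\pi u)^L+O(u^{L+2})$, and this expansion may be differentiated. The term containing $n^{-1}$ contributes $O(r^{L+1}|k|^L)$ to $m_k$. Together with the rapid decrease of $\kappa$ and its derivatives, this proves (i).

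It follows that $S_f\to S_f^*$ for each $f\in\mathcal F$, and that $|S_f-S_{f_0}|\lesssim\|f-f_0\|_{(L)}$. The function $S_{f_0}^*$ has positive slope and an interior zero. The evaluation map $(t,S)\mapsto S(t)$ is $C^2$, so the implicit function theorem gives $\Lambda$ on a small ball. Multiplying by a smooth radial cut-off, equal to one on a smaller ball $\mathcal B$, extends it to $\mathcal H$. ∎

**Lemma 2.** Let $f_G\propto f_0e^G$ with $\|G\|_{(s)}$ small. Then $\|f_G-f_0\|_{(s)}\lesssim\|G\|_{(s)}$. For every $p\ge0$,
$$|S_{f_G}-S_{f_0}-Q(f_0G,f_0G)|\lesssim\|G\|_{(L)}^3+\|G\|_{(0)}^2+\|G\|_{(-p)}.$$

*Proof.* Sobolev spaces of order above $1/2$ are Banach algebras, and $|\int f_0G|\lesssim\|G\|_{(-p)}$. This gives the first claim. With $u=f_G-f_0$, it also gives
$$\|u-f_0G\|_{(L)}\lesssim\|G\|_{(L)}^2+\|G\|_{(-p)},\qquad\int|u-f_0G|\lesssim\|G\|_{(0)}^2+\|G\|_{(-p)}.$$
Now $S_{f_G}-S_{f_0}=Q(u,u)+2Q(f_0,u)$. The form $Q$ is bounded in $\|\cdot\|_{(L)}$, so the first bound handles $Q(u,u)$. Also $Q(f_0,u)=\int u\sum_km_kc_k(f_0)e_k$, and the sum is smooth uniformly in $n$. The second bound therefore handles $Q(f_0,u)$. ∎

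**Lemma 3.**

(i) We have $\|M_x\|_p\lesssim1$, $M_x\le Cn$ and $\mathbb P(M_x>C\sqrt{\log n})\le n^{-10}$. Consequently $D_1\lesssim D_{\sup}\log n+n^{-8}$.

(ii) Suppose $f\ge c>0$ on $W$, and fix $\eta\in(0,1]$. Let $Z^{(1)}(t)$ be the contribution of the first $\lfloor\eta n\rfloor$ observations to $Z(t)$. Then $\mathbb P\{|Z^{(1)}(t)-z|\le u\}\lesssim u+n^{-10}$. Along any sequence of $(n,f,t)$, convergence of $Z^{(1)}(t)$ in law implies convergence in total variation.

*Proof.* Each $\partial_t^iZ(t)$ is a centred sum with variance $O(1)$ and summands $O(1/\omega)$. Bernstein's inequality bounds its $L^p$ norm by $C(\sqrt p+p/\omega)$, with $C$ free of $p$. The inequality $\sup|g|\le C\int(|g|+|g'|)$ transfers this bound to $M_x$. Markov's inequality with $p=10\log n$ gives the tail bound. Splitting the integral defining $D_1$ at $|z|=C\sqrt{\log n}$ completes (i).

For (ii), $K'$ is non-zero on some interval. The law of $K\{(x-X_1)/h\}$ therefore dominates $c'r$ times the uniform law on a fixed interval. Except with exponentially small probability, at least $\lfloor c'\eta nr/2\rfloor$ summands come from this component.

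Up to that error in total variation, $Z^{(1)}(t)$ is the sum of two independent variables, one of which is a normalised sum of that many uniforms. The density of this component is bounded and, along subsequences, converges in $L^1$ to a normal density. Boundedness gives the first claim. The second follows because convolution with a normal density turns weak convergence into convergence in total variation. ∎

**Lemma 4.** The following hold for the three selectors.

(i) The function $q$ is supported in $[-3b,3b]$, and $|q^{(i)}|\lesssim b^{-2L-1-i}$. For smoothed cross-validation with $H$ hollow, $q(y-y')=0$ whenever $y,y'\in W$.

(ii) We have $\sup_{|v-y|\le b}|\Psi(v)|\le\bar\Psi(y)\lesssim b^{-1/2}\beta$ and $\int\bar\Psi\lesssim\beta$.

(iii) We have $\|\hat S-\mathbb E\hat S\|_p\lesssim n^{-1/2}\beta+\sigma\lesssim r^{1/2}$. The bias $|\mathbb E\hat S-S_f|$ is zero for cross-validation and $O(b^{\min\{2(s-L),L_p\}})$ for smoothed cross-validation. It is $o(1)$ for the plug-in method if $s>L$. Whenever the bias is $o(1)$, the minimiser of the criterion equals $\Lambda(\hat S)$ with probability $1-O(n^{-10})$.

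*Proof.* The statements on supports follow from the convolution formulae and $b\ge4e^Ar$. Lemma 1 gives $|q_k|\lesssim|k|^{2L}(1+b|k|)^{-p}$. Summing in $k$ proves the rest of (i). Parseval's identity gives $\int(|\Psi|^2+b^2|\Psi'|^2)\lesssim\beta^2$, and (ii) follows from the Cauchy–Schwarz inequality.

For (iii), use the Hoeffding decomposition. By Bernstein's inequality and (ii), the linear part has $L^p$ norm $O(n^{-1/2}\beta)$. For a bounded symmetric degenerate kernel $g$, the moment inequality of Giné et al. (2000) implies
$$\Big\|\sum_{i\ne j}g(X_i,X_j)\Big\|_p\le C_p\Big\{n\|g(X_1,X_2)\|_2+n^{1/2}\sup_y\|g(y,X_1)\|_2+\sup|g|\Big\}.$$
By (i), this bounds the degenerate part by $O(\sigma)$. Both inequalities are applied at each $t$ to the first three $t$-derivatives and the function itself, and then integrated by Minkowski's inequality.

The bias is $\sum_k(q_k-m_k)c_k(f)^2$. Its bounds follow from Lemma 1(i) and $|1-\tilde H(u)|\lesssim\min(1,|u|^{L_p})$. Finally, Markov's inequality with large $p$ gives $\hat S\in\mathcal B$ with the stated probability. ∎

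**Lemma 5.** Let $\iota=0$ for smoothed cross-validation with $H$ hollow, and $\iota=1$ otherwise. There is a $\mathcal G$-measurable $\Omega\ge1$, with all moments bounded, such that
$$\Big|\int\Psi\,d\mu\Big|\lesssim\Omega\omega\{\bar\Psi(x)+\beta\},\qquad\Big|\Gamma_0-\frac2{n-1}\int\Psi\,d\mu\Big|\lesssim\Omega^2\delta^2b^{-2L-\iota}.$$
Moreover, $\Gamma_1=\sum_{j\le\bar n}a(U_j)$ for a $\mathcal G$-measurable, conditionally centred function $a$, and
$$\mathbb E\{|a(U_1)|\mid\mathcal G\}\lesssim\Omega n^{-2}\omega b^{-2L},\qquad\mathbb E(|\Gamma_1|^2\mid\mathcal G)\lesssim\Omega^2r\sigma^2.$$

*Proof.* Let $\nu=\mathbb E(P'\mid\mathcal G)-nf\,dx$. We first find $\Omega$ such that $\mu$ satisfies
$$|\mu(J)|\le\Omega\omega\ \text{ for arcs }J\subset W,\qquad|\mu|(J\setminus W)\le\Omega\omega b\ \text{ for arcs }J\text{ of length }b,\tag{B.1}$$
and $\nu$ satisfies the same bounds.

The first bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality given $N$ and $N'$, together with $\|N-np_W\|_p\lesssim\omega$. Outside $W$, the two measures consist of surplus points and, for $\nu$, the density $f\cdot\{np_W-\max(N,N')\}/(1-p_W)$. Given $N,N'$, the number of surplus points in an arc of length $b$ is binomial with mean $O(|N-N'|b)$. Since $\omega b\gtrsim1/r$, Bernstein's inequality and a union bound over $O(1/b)$ arcs give the second bound.

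Integration by parts on $W$, and direct summation outside $W$, now give
$$|q*(\mu|_W)(v)|\lesssim\Omega\omega b^{-2L-1}1\{|v-x|\le4b\},\qquad|q*(\mu|_{W^c})(v)|\lesssim\Omega\omega b^{-2L},\tag{B.2}$$
and likewise for $\nu$. The same two steps, with Lemma 4(ii), bound $\int\Psi\,d\mu$.

The diagonal terms of the two samples cancel, so $\hat S-\hat S'=n_2^{-1}\int q*(2P'+\mu)\,d\mu$. Hence
$$\Gamma_0=\frac2{n-1}\int\Psi\,d\mu+\frac1{n_2}\int q*(2\nu+\mu)\,d\mu.$$
Split both measures in the last integral into their parts on $W$ and $W^c$. By (B.1), (B.2) and the symmetry of $q$, each term involving $W^c$ is $O(\Omega^2\omega^2b^{-2L})$. The remaining term vanishes when $\iota=0$. Otherwise, integration by parts in both variables bounds it by $O(\Omega^2\omega^2b^{-2L-1})$.

Finally, $a$ is $2n_2^{-1}q*\mu$ minus its conditional mean. Its bounds follow from (B.2) and the conditional independence of the $U_j$. ∎

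**Lemma 6.** Assume (A.2). Call a $\mathcal G$-measurable $C^2$ function $F:\mathcal H\to\mathbb R$ *admissible* if $\|F'\|\le1$ and $\|F''\|\le1/\epsilon$. There is a variable $\Theta_x$ such that, for every admissible $F$ and every $p$,
$$|\mathbb E\{F(\hat S)-F(\hat S')\mid\mathcal G\}|\le\Theta_x,\qquad\|\Theta_x\|_p\lesssim\delta\{\bar\Psi(x)+\beta\}.$$

*Proof.* By Taylor's formula, the left-hand side is at most
$$|\Gamma_0|+\epsilon^{-1}\mathbb E(|\Gamma_1|^2\mid\mathcal G)+|\mathbb E\{F'(\hat S')\Gamma_1\mid\mathcal G\}|.$$
Lemma 5 and (A.2) bound the first term as required. They also bound the second, because
$$r\sigma^2/\epsilon\lesssim r\sigma=\delta\,(r/b)^{1/2}n^{-1/2}b^{-2L}\lesssim\delta\beta.$$

For the third term, let $P'_-$ and $\hat S'_-$ omit every contribution of $U_1$. Put $\Xi=\sup_v|q*P'_-(v)|$. Given $\mathcal G$, both $\hat S'_-$ and $\Xi$ are independent of $U_1$, and $|\hat S'-\hat S'_-|\le2\Xi/n_2$. By symmetry and centring,
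$$\mathbb E\{F'(\hat S')\Gamma_1\mid\mathcal G\}=\bar n\,\mathbb E\big[\{F'(\hat S')-F'(\hat S'_-)\}a(U_1)\mid\mathcal G\big].$$
Its modulus is therefore at most
$$\frac C{n\epsilon}\,\mathbb E(\Xi\mid\mathcal G)\,\mathbb E\{|a(U_1)|\mid\mathcal G\}.\tag{B.3}$$

Cover the circle by $O(1/b)$ arcs of length $7b$, so that every arc of length $6b$ lies in one of them. As in (B.1), the largest value of $|(P'-nf)(J)|$ over subarcs $J$ of one such arc has $L^p$ norm $O\{(nb)^{1/2}\}$. Integration by parts and (A.2) give, for $p\ge4$,
$$\|\Xi\|_p\lesssim n\sup|\Psi|+b^{-1/p}(nb)^{1/2}b^{-2L-1}\lesssim nb^{-1/2}\beta.$$
By Lemma 5 and Hölder's inequality, (B.3) has $L^p$ norm $O(\delta\beta\sigma/\epsilon)=O(\delta\beta)$. None of the three bounds depends on $F$, and we take $\Theta_x$ to be their sum. ∎
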